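# Sensorless Interturn Fault Detection in IPMSMs: The Critical Speed of an Operating Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the signal of an inter-turn short-circuit fault (ITSCF) in an interior permanent magnet synchronous motor (IPMSM) can be reconstructed without a position or speed sensor. The fault current and the load are arbitrary functions of time. The motor parameters and the faulty phase are known, and so is an operating envelope. It consists of a positive speed interval, a compact convex set of currents, and a bound on the current change per radian that is small enough relative to the saliency. We show that the answer is governed by an explicit *critical speed*. If the speed interval lies above it, an optimization-based observer recovers the rotor angle and the fault signal exponentially fast, globally in the envelope. Convergence occurs in finite time if the motor is salient and the envelope excludes zero torque. For noise of size $\epsilon$ and any fixed positive reporting delay, the asymptotic error is of order $\sqrt\epsilon$, and no estimator has a better order. If the critical speed lies inside the speed interval, a healthy and a faulty motor can have identical voltages and currents for all time, so no observer converges throughout the envelope.

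## I. Introduction

An ITSCF drives a large current through a few stator turns, and this current cannot be measured at the motor terminals. Ortega, Bobtsov, Fang, Texis-Loaiza and Schiffer [1] observe that a suitable combination of the terminal and fault currents obeys the equation of the *healthy* motor. They recover the fault signal by running a copy of that equation, which requires no model of the short-circuit contact. The copy runs in the rotor frame, so it needs the rotor position and speed.

Many drives have no shaft sensor. They infer the position from the same currents that the fault corrupts. This raises the question studied here: *can the electrical terminals distinguish a short circuit from a displacement of the rotor?* The closest work known to us falls into two groups.

**[W1]** *Faulty motor, known rotor motion.* This is the setting of [1]. It is also that of the recent scheme of Zezula *et al.* [2], which estimates the fault signal from a parametric model of the shorted loop, with nearly equal inductances.

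**[W2]** *Healthy motor, unknown rotor motion.* Koteich *et al.* [3] give a local observability condition. Ortega *et al.* [4] give a globally exponentially convergent position observer for IPMSMs, under assumptions on excitation and saliency. Both results use two uncorrupted current components.

Saliency-tracking techniques from sensorless control have also been used as winding-fault indicators [5]. We know of no result that determines when the angle and an arbitrary fault current can be reconstructed together.

The difficulty is that two measured currents must account for two unknown functions of time. Over a short interval there is in general no redundancy. The information comes from two instants per electrical revolution at which the equations become singular. For known parameters, a known faulty phase and an envelope satisfying Assumption 1 below, we prove the following.

**[S1]** If all admissible speeds exceed the critical speed $\omega^\star$ in (5), the angle and the fault signal can be reconstructed exponentially fast. No probing signal or initial guess is needed, and the torque may change sign. For a salient motor whose envelope excludes zero torque, the observer has an explicit *finite convergence time* (FCT).

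**[S2]** If $\omega^\star$ lies strictly inside the speed interval, some faults are invisible forever. This happens although the observability condition of [3] holds throughout the envelope. The obstruction is caused by saliency, since $\omega^\star=0$ for isotropic motors.

**[S3]** The noise sensitivity $\sqrt\epsilon$ of the delayed estimate is optimal. FCT is impossible if the motor is isotropic, or if the torque vanishes at an interior point of the current set.

Section II presents the model and an exact linear equation for the difference of two motor trajectories. Sections III, IV and V establish [S1], [S2] and [S3]. Section VI evaluates the critical speed for a laboratory motor, and Section VII concludes. Appendix A lists the acronyms, and Appendices B to D contain the supporting proofs.

## II. Fault Model and Problem Formulation

### A. Model of the faulty motor

Let $R_s,L_d,L_q>0$ be the stator resistance and inductances, $\phi$ the magnet flux, and $\theta$ the electrical rotor angle. We write

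$$
Q:=\operatorname{diag}\{L_d,L_q\},\qquad L_0:=L_d-L_q,\qquad \mathcal J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

The smaller and larger inductances are $L_{\min}$ and $L_{\max}$, and $\mathbf e_1,\mathbf e_2$ is the standard basis of $\mathbb R^2$.

Suppose that a fraction $\eta$ of the turns of phase A is shorted, with fault current $i_f$. As in [1], the quantity to be reconstructed is the *fault signal* $f:=\frac{2\eta}{3}i_f$. By [1, Lemma 1], the compensated current $x=\operatorname{col}(x_d,x_q):=i_{dq}+fe^{-\mathcal J\theta}\mathbf e_1$, called $i_{\alpha\beta}$ there, satisfies

$$
Q\dot x=-R_sx-\dot\theta\,\mathcal J(Qx+\phi\mathbf e_1)+v_{dq}.
$$

Only stator-frame signals are available to us, so we introduce

$$
y:=e^{\mathcal J\theta}x,\qquad \psi:=e^{\mathcal J\theta}(Qx+\phi\mathbf e_1). \tag{1}
$$

In terms of the stator-frame voltage $v$ and current $i$, the model becomes

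$$
v=\dot\psi+R_sy,\qquad i=y-f\mathbf e_1. \tag{2}
$$

We call a Lipschitz pair $(\theta,x)$, with $\theta$ real valued, a *motion*. A motion determines $v$ and $i_2=y_2$. Once the motion is known, $f=y_1-i_1$. The motor is healthy when $f\equiv0$.

*Remark 1:* As in the observer design of [1], we impose neither the mechanical equation nor an equation for the shorted loop. Our positive results therefore cover varying loads and intermittent contacts. Our negative results concern the model (1), (2), and need not survive further constraints on the load or the contact.

### B. Sensorless fault detection problem

Fix speeds $0<\omega_-<\omega_+$, a constant $\Lambda>0$, and a compact convex set $\mathcal X\subset\mathbb R^2$ with nonempty interior. The *operating envelope* $\mathcal E$ is the set of motions that satisfy, almost everywhere,

$$
\omega_-\le\dot\theta\le\omega_+,\qquad x\in\mathcal X,\qquad |\dot x|\le\Lambda\dot\theta. \tag{3}
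$$

The measurements $v^\circ,i^\circ$ satisfy $|v^\circ-v|\le\epsilon$ and $|i^\circ-i|\le\epsilon$. The problem is to recover $f$ and $\theta$ modulo $2\pi$ from these measurements, knowing the motor parameters and $\mathcal E$.

Define

$$
m(x)=\begin{bmatrix}m_d\\ m_q\end{bmatrix}:=\begin{bmatrix}L_0x_q\\ \phi+L_0x_d\end{bmatrix},\qquad D(x):=L_q^2m_d^2+L_d^2m_q^2 .
$$

**Assumption 1.** The vector $m$ does not vanish on $\mathcal X$, and

$$
\kappa:=\frac{L_{\max}}{L_{\min}}\,\frac{\Lambda|L_0|}{\min_{\mathcal X}|m|}<1 .
$$

This assumption is in force throughout. It does not involve the speed, and for an isotropic motor with $\phi\ne0$ it holds for all $\mathcal X$ and $\Lambda$.

The *critical speeds* of an operating point and of the envelope are, respectively,

$$
\omega_c(x):=\frac{R_sL_0^2\,x_q(\phi+L_0x_d)}{D(x)}, \tag{4}
$$

$$
\omega^\star:=\max_{x\in\mathcal X}\ \frac{R_sL_0^2\,x_q(\phi+L_0x_d)}{D(x)-\Lambda L_dL_q|L_0|\,|m(x)|}. \tag{5}
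$$

The factor $x_q(\phi+L_0x_d)$ is proportional to the torque produced by the current $x$, and we refer to it as the torque.

We also need the polar angles $\gamma(x)$ of $m(x)$ and $\beta(x)$ of $Q^{-1}m(x)$. Since $\mathcal X$ is convex and $m^\top Q^{-1}m>0$, they can be chosen smooth, with

$$
\alpha:=\beta-\gamma\in(-\pi/2,\pi/2).
$$

Put $\ell:=\sqrt D/|m|\in[L_{\min},L_{\max}]$. Appendix B shows that

$$
\omega_c=\frac{R_s\sin\alpha}{\ell},\qquad \Lambda|\nabla\gamma|\le\kappa,\qquad \Lambda|\nabla\beta|\le\kappa,\qquad \omega^\star=\max_{\mathcal X}\frac{\omega_c}{1-\Lambda|\nabla\beta|}. \tag{6}
$$

### C. An exact equation for the difference of two motions

For two motions $(\theta^\pm,x^\pm)$, a bar denotes the mean and a tilde the difference. For example, $\bar x=(x^++x^-)/2$ and $\tilde\psi=\psi^+-\psi^-$. Set

$$
\sigma:=2\sin(\tilde\theta/2),\qquad s:=\bar\theta+\beta(\bar x),\qquad \mu:=\bar\theta+\gamma(\bar x)=s-\alpha. \tag{7}
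$$

From now on $m$, $\alpha$ and $\ell$ are evaluated at $\bar x$. We call a motion *strict* if it satisfies all the constraints in (3) with a uniform positive margin.

**Lemma 1.**

**(i)** The mean of two motions in $\mathcal E$ belongs to $\mathcal E$, and

$$
\tilde\psi=e^{\mathcal J\bar\theta}\big[Qe^{-\mathcal J\bar\theta}\tilde y+\sigma m\big]. \tag{8}
$$

Consequently,

$$
\tilde\psi_1\sin\mu-\tilde\psi_2\cos\mu=\ell\,(\tilde y_1\sin s-\tilde y_2\cos s). \tag{9}
$$

**(ii)** Let $(\bar\theta,\bar x)$ be strict. There is $\delta_0>0$, depending only on the motor, the envelope and the margin, with the following property. If Lipschitz signals $\tilde\psi,\tilde y$ satisfy (9), and they and their derivatives are bounded by $\delta_0$, then they are the differences of two motions in $\mathcal E$ with mean $(\bar\theta,\bar x)$. Moreover, $(\tilde\theta,\tilde x)$ is a smooth function of $(\bar\theta \bmod 2\pi,\bar x,\tilde\psi,\tilde y)$ that vanishes when $\tilde\psi=\tilde y=0$.

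*Proof:* See Appendix B. ∎

*Remark 2:* The vector $m$ is familiar from small-signal analysis. It is a rotation of the auxiliary flux of [6], and exchanging its entries gives the observability vector of [3]. What matters here is that, about the mean motion, the linearized relation holds *exactly*, however far apart the two motions are.

By (3) and (6), both $\dot s$ and $\dot\mu$ lie between $(1-\kappa)\dot{\bar\theta}$ and $(1+\kappa)\dot{\bar\theta}$. In particular, the observability condition of [3], which reads $\dot\mu\neq0$, holds throughout $\mathcal E$.

We may thus use $s$ as the independent variable, and we write $(\cdot)'=d/ds$. Define

$$
U:=\ell\tilde y_1,\qquad a:=\frac{R_s}{\ell\dot s},\qquad \nu:=a\sin\alpha=\frac{\omega_c(\bar x)}{\dot s}. \tag{10}
$$

All our results follow from the study of the linear system

$$
\begin{aligned}
z'&=-aU\mathbf e_1+w,\\
U\sin s&=N+w_0,\qquad N:=z_1\sin\mu-z_2\cos\mu,
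\end{aligned} \tag{11}
$$

where $w\in\mathbb R^2$ and $w_0\in\mathbb R$ are disturbances. By (2) and (9), two motions with the same $v$ and $y_2$ give a solution with $z=\tilde\psi$ and no disturbances.

We call the points $s\in\pi\mathbb Z$ *blind points*. At such a point, displacing the rotor at constant flux changes the current along the axis of the faulty phase, exactly as a fault does.

## III. An Observer-based Solution Above the Critical Speed

### A. Proposed observer

Fix $\lambda>0$, and let $\mathcal F$ be the filter $\lambda/(p+\lambda)$, $p=d/dt$, with zero initial state. For a candidate motion $(\hat\theta,\hat x)\in\mathcal E$ on $[0,t]$, compute $\hat y,\hat\psi,\hat v$ from (1) and (2), and define the cost

$$
\mathcal C_t(\hat\theta,\hat x):=\sup_{[0,t]}\ \max\big\{|\mathcal F[\hat v-v^\circ]|,\ |\hat y_2-i_2^\circ|\big\}. \tag{12}
$$

At time $t$ the observer selects a minimizer of (12) and returns $\hat\theta$ and $\hat f:=\hat y_1-i_1^\circ$. This is a full-information estimator in the spirit of [7].

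A minimizer exists. The candidates with $\hat\theta(0)\in[0,2\pi]$ form a compact set in the uniform norm, and $\mathcal C_t$ is continuous on this set because $p\mathcal F$ is proper. The true motion has cost at most $\epsilon$, hence so does the minimizer.

The error at time $\tau\le t$ of the estimate computed at time $t$ is

$$
E(\tau|t):=2\Big|\sin\frac{\hat\theta(\tau)-\theta(\tau)}2\Big|+|\hat f(\tau)-f(\tau)| .
$$

**Proposition 1.** Let Assumption 1 hold and let $\omega_->\omega^\star$. There are constants $C,\rho,k>0$, depending only on the motor, the envelope and $\lambda$, such that the following holds for every true motion in $\mathcal E$, every fault signal, every $\epsilon\in[0,1]$ and every candidate with $\mathcal C_t\le\epsilon$.

**(i)** For $0\le\tau<t$,

$$
E(\tau|t)\le \frac{C}{\min\{1,t-\tau\}^{k}}\,\big(e^{-\rho\tau}+\sqrt\epsilon\big). \tag{13}
$$

**(ii)** Without delay,

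$$
E(t|t)\le C\big(e^{-\rho t}+\sqrt\epsilon\big)^{1/(k+1)}. \tag{14}
$$

**(iii)** Suppose that $L_d\ne L_q$ and that the torque does not vanish on $\mathcal X$. Let $\alpha_->0$ and $\alpha_+$ be the minimum and maximum of $|\alpha|$ on $\mathcal X$, and define

$$
n_\star:=1+\Big\lfloor\Big(\frac12+\frac{\omega_+L_{\max}}{R_s}\Big)\ln\frac{\tan(\alpha_+/2)}{\tan(\alpha_-/2)}\Big\rfloor,\qquad T_c:=\frac{(n_\star+2)\pi}{\omega_-}. \tag{15}
$$

For $t\ge T_c$ and $\tau\ge2\pi/\omega_-$, the bounds (13) and (14) hold without their exponential terms. In particular, if $\epsilon=0$ then $E(t|t)=0$ for all $t\ge T_c$.

*Proof:* Here and in the appendices, $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|_I$ is the supremum norm on $I$.

*Step 1: the error system.* Apply Lemma 1 with the candidate as the motion $+$ and the true motion as the motion $-$. The signal $v_F:=\mathcal F[\hat v-v]$ satisfies

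$$
|v_F|\le2\epsilon,\qquad \hat v-v=v_F+\dot v_F/\lambda,
$$

and we also have $|\tilde y_2|\le2\epsilon$. Put $z:=\tilde\psi-v_F/\lambda$. Then (2) gives $\dot z=-R_s\tilde y+v_F$. Together with (9), this yields (11) with

$$
|w|\le h^2,\qquad |w_0|\le h^2, \tag{16}
$$

where $h$ is a constant multiple of $\sqrt\epsilon$.

By (3), the signals $z$, $U$ and $E$ are bounded by a constant, and $U$ has a Lipschitz constant $K$ in $s$ that depends only on the motor and the envelope. If $h>1$ the claims follow from the bound on $E$, so we assume $h\le1$. From (8),

$$
E\le C(|z|+|U|+h). \tag{17}
$$

The coefficients of (11) satisfy, almost everywhere,

$$
c_0\le\mu'\le Ba,\qquad a\le a_+,\qquad s-\mu\in\alpha(\mathcal X),\qquad \nu\le\bar\nu<1, \tag{18}
$$

with

$$
c_0=\frac{1-\kappa}{1+\kappa},\quad B=\frac{2\omega_+L_{\max}}{R_s},\quad a_+=\frac{R_s}{(1-\kappa)\omega_-L_{\min}},\quad \bar\nu=\max\Big\{\frac12,\frac{\omega^\star}{\omega_-}\Big\}.
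$$

The bound on $\nu$ follows from (6), (10) and $\dot s\ge(1-\Lambda|\nabla\beta(\bar x)|)\omega_-$. The hypothesis $\omega_->\omega^\star$ is used only to obtain $\bar\nu<1$.

*Step 2: between the first and last blind points.* Let $[s_0,s_1]$ be the range of $s$ on $[0,t]$. Times $\tau$ with $s(\tau)\le s_0+2\pi$ are bounded by a constant, so (13) holds for them. We may therefore assume $s_1>s_0+2\pi$. Let $b_0<b_1$ be the first and last blind points.

Take $n$ from Lemma 4(i) of Appendix D, and put $M_j:=\|z\|_{[b_0+2jn\pi,\,b_1]}$. Each point of $[b_0+2(j+1)n\pi,b_1]$ lies in the second half of a window of length $2n\pi$ that has blind endpoints and is contained in $[b_0+2jn\pi,b_1]$. The lemma gives $M_{j+1}\le\frac12M_j+Ch$. Iterating this bound, and then applying Lemma 3 between consecutive blind points, we obtain

$$
|z(s)|+|U(s)|\le C\,\Gamma(s),\qquad \Gamma(s):=e^{-c(s-s_0)}+h, \tag{19}
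$$

on $[b_0,b_1]$.

*Step 3: after the last blind point.* For $b_1\le s\le\min\{s_1,b_1+\pi/2\}$, put $Z(s):=\|z\|_{[b_1-\pi,s]}+h$. Lemma 3 gives $|U(s)|\le CZ(s)$. By (11),

$$
Z(s)\le Z(b_1)+C\int_{b_1}^sZ,
$$

and Gronwall's inequality extends (19) to these $s$.

On the remaining arc, if there is one, put $d:=b_1+\pi-s$. Equation (11) gives $|U|+|z'|\le C(|z|+h)/d$. A second application of Gronwall's inequality yields

$$
|z|+|U|\le C\,\Gamma(s)\,d^{-k}
$$

for a constant $k\ge1$. At $s=s(\tau)$ we have $d>s_1-s\ge c(t-\tau)$. With (17), this proves (i).

*Step 4: no delay.* Since $\sigma$ and $\tilde y_1$ are uniformly Lipschitz in time,

$$
E(t|t)\le E(t-\Delta|t)+C\Delta+2\epsilon .
$$

Put $\Delta_0:=\min\{1,\pi/\omega_-\}$. For $t\ge\Delta_0$, use (13) with $\Delta=\Delta_0[(e^{-\rho t}+\sqrt\epsilon)/2]^{1/(k+1)}$. For smaller $t$, use the constant bound on $E$. This proves (ii).

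*Step 5: finite time.* The compact convex set $Q^{-1}m(\mathcal X)$ misses the origin, so $\beta$ varies by less than $\pi$ on $\mathcal X$. Hence $s(\tau)-s_0\ge\omega_-\tau-\pi$.

For $t\ge T_c$ it follows that $b_1-b_0\ge n_\star\pi$, and Lemma 4(ii) gives $|z|\le Ch$ on $[b_0,b_1]$. Also, $s(\tau)\ge b_0$ for $\tau\ge2\pi/\omega_-$. Steps 2 to 4 now apply with the exponentials deleted, letting $\Delta\to0$ if $\epsilon=0$. This proves (iii). ∎

### B. Discussion

**(i)** The threshold has a simple origin. At a steady operating point, (11) with $z_2=0$ and no disturbances has solutions that behave like $z_1\sim|s|^{\nu}$ and $|U|\sim|s|^{\nu-1}$ near $s=0$, where $\nu=\omega_c/\dot{\bar\theta}$. If $\nu<1$ and $\nu\ne0$, hiding a flux error would require an unbounded fault current. If $\nu>1$, a bounded one suffices. Such behavior is typical of folded singularities of constrained differential equations [8].

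**(ii)** The cost (12) is not convex, and we make no claim about the effort needed to minimize it. Proposition 1 applies to *any* candidate of small cost, so the result of a local solver can be certified by evaluating (12).

**(iii)** The search can be made finite dimensional. Linear interpolation on a time grid of step $\Delta$ preserves (3) and changes the cost by $O(\Delta)$. Piecewise linear candidates therefore achieve the same bounds with $\epsilon+C\Delta$ in place of $\epsilon$.

**(iv)** The angle estimate never uses $i_1$. Our statements about the angle, positive and negative, thus also apply to a healthy sensorless drive with a single phase-current sensor, once the second axis is aligned with the measured phase.

## IV. Undetectable Faults Below the Critical Speed

We say that two motions in $\mathcal E$, defined on $[0,\infty)$, form a *masking pair* if they have the same $v$ and $y_2$, while $\tilde y_1\not\equiv0$. By (2), a healthy motor following the motion $-$ and a motor with fault $f=\tilde y_1$ following the motion $+$ then have identical voltages and currents.

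**Proposition 2.** Let Assumption 1 hold.

**(i)** If $\omega_-<\omega^\star<\omega_+$, there is a $C^\infty$ masking pair for which $\tilde y_1$ and $\sigma$ are periodic and not identically zero.

**(ii)** Let $x_0\in\operatorname{int}\mathcal X$ and $\omega_0\in(\omega_-,\omega_+)$ satisfy $\omega_c(x_0)>(r+1)\omega_0$ for an integer $r\ge1$. For every $t_0\ge0$ there is a masking pair whose motions coincide on $[0,t_0]$ and are arbitrarily close in $C^r$ to the steady motion $(\omega_0t,x_0)$. From some time on, $\tilde y_1$ and $\sigma$ are periodic and not identically zero.

In either case, no estimator of $f$ or of $\theta$ has an error tending to zero for all motions in $\mathcal E$ and all faults, even without noise. In case (ii) this remains true if the initial state is known.

*Proof:* Suppose that, along a strict mean motion, $(z,U)$ solves (11) without disturbances, is bounded together with its derivatives, and has $U\not\equiv0$. For small $\delta>0$, Lemma 1(ii) realizes

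$$
\tilde\psi=\delta z,\qquad \tilde y=\delta\,(U/\ell)\,\mathbf e_1 \tag{20}
$$

as the differences of two motions in $\mathcal E$. By (10) and (11), $\dot{\tilde\psi}+R_s\tilde y=0$, so these motions form a masking pair. It remains to construct such solutions.

**(i)** By (6) and continuity, there are $x_0\in\operatorname{int}\mathcal X$ and $\Lambda_0\in(0,\Lambda)$ such that

$$
\omega_0:=\frac{\omega_c(x_0)}{1-\Lambda_0|\nabla\beta(x_0)|}\in(\omega_-,\omega_+).
$$

Since $\omega^\star>0$, we have $L_0\ne0$ and thus $\nabla\beta\neq0$. Prescribe the mean current as a function of the mean angle by

$$
\bar x=x_0-\frac{\Lambda_0}{2j}\sin\!\big(2j[\bar\theta+\beta(x_0)]\big)\frac{\nabla\beta(x_0)}{|\nabla\beta(x_0)|},
$$

with the integer $j$ large enough that $\bar x$ stays in $\operatorname{int}\mathcal X$.

Then $s$ is a smooth function of $\bar\theta$ with positive derivative, and $s(\bar\theta+\pi)=s(\bar\theta)+\pi$. Hence $\alpha$, $\ell$ and

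$$
a_0:=\frac{R_s}{\ell\,\omega_0\,ds/d\bar\theta}
$$

are smooth $\pi$-periodic functions of $s$. At $s=0$ we have $\bar x=x_0$ and $ds/d\bar\theta=1-\Lambda_0|\nabla\beta(x_0)|$, so $a_0\sin\alpha=1$ there.

Next, prescribe the mean speed by

$$
\dot{\bar\theta}=\frac{\omega_0}{1+b\,g_M(s)},\qquad g_M(s):=\tanh(M\sin2s),
$$

with constants $b$ and $M>0$ to be chosen. Then $a=a_0(1+bg_M)$, and $a\sin\alpha=1$ at every blind point. The function

$$
H(s):=(a\sin\alpha-1)\cot s-a\cos\alpha
$$

is therefore smooth and $\pi$-periodic. Its integral over a period equals $H_0+bH_1(M)$, where $H_0$ does not depend on $b$ or $M$, and

$$
H_1(M)=\int_{-\pi/2}^{\pi/2}g_M\,a_0\,(\sin\alpha\cot s-\cos\alpha)\,ds .
$$

As $M\to\infty$, the product $g_M\cot s$ increases to the nonintegrable function $|\cot s|$. Since $a_0\sin\alpha\ge\frac12$ near $s=0$ and the other contributions are bounded, $H_1(M)\to\infty$.

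Choose $b=-H_0/H_1(M)$, with $M$ so large that the mean motion is strict. Then $H$ has zero mean, so $V(s):=\exp\int_0^sH$ is smooth, positive and periodic. Set

$$
z_1=V\sin s,\qquad z_2=0,\qquad U=V\sin\mu .
$$

The second equation of (11) holds by inspection. The first holds because

$$
z_1'=V(H\sin s+\cos s)=-aV\sin(s-\alpha)=-aU .
$$

At every blind point, $z=0$ and $U\neq0$. By (8) and (20), $\sigma\ne0$ there.

**(ii)** Take the mean motion $(\omega_0t,x_0)$. Then $a$ and $\alpha$ are constant, and $\nu=\omega_c(x_0)/\omega_0>r+1$. On $(0,\pi)$, a solution of (11) is

$$
z_1=(\sin s)^{\nu}e^{-as\cos\alpha},\qquad z_2=0,\qquad U=z_1\frac{\sin\mu}{\sin s}.
$$

Both $z_1$ and $U$ vanish at the endpoints, together with their first $r$ derivatives. Take the zero solution up to a blind point reached after $t_0$, and repeat the solution above with period $\pi$ from there on. The resulting pair is $C^r$ and tends in $C^r$ to the steady motion as $\delta\to0$.

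By (8),

$$
|m|\,|\sigma|\ge L_{\min}|\tilde y|-|\tilde\psi|. \tag{21}
$$

Since $|z|/|U|\to0$ at the ends of each arc, $\sigma\ne0$ near them.

Finally, an estimator returns the same output for both members of a masking pair. As neither $\tilde y_1$ nor $\sigma$ tends to zero, its error cannot tend to zero for both. ∎

*Remark 3:* The pair in (i) may need rapid speed variations, and its fault signal may be very small. Part (ii) with $r=2$ shows that, below one third of $\omega_c(x_0)$, the ambiguity persists under any positive bound on the acceleration.

## V. Limits on the Convergence Time and the Noise Sensitivity

The next result holds for every speed interval, and for arbitrary estimators, including off-line ones.

**Proposition 3.** Let Assumption 1 hold.

**(i)** Suppose that $L_d=L_q$, or that the torque vanishes at an interior point of $\mathcal X$. Then no estimator of $f$ has FCT for all motions in $\mathcal E$ and all faults. If $L_d=L_q=:L$, no estimator can guarantee an error $o(e^{-R_st/L})$, even if $\theta$ is measured.

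**(ii)** There is $c>0$ such that, for all sufficiently small $\epsilon$ and every $\tau\ge0$, each estimator has a worst-case error of at least $c\sqrt\epsilon$ in $f(\tau)$, and likewise in $\theta(\tau)$.

*Proof:* **(i)** Take a steady mean motion with speed in $(\omega_-,\omega_+)$ and a current $x_0\in\operatorname{int}\mathcal X$ at which $\omega_c(x_0)=0$. Then $\alpha=0$, and (11) has the solution

$$
z_1=U=e^{-R_st/\ell},\qquad z_2=0 .
$$

Through (20) it gives a masking pair whose fault signal never vanishes. If $L_d=L_q=L$, then $\ell=L$ and $\tilde\psi=L\tilde y$. Hence $\sigma=0$ by (8), and the two motors also have the same angle.

**(ii)** Take a strict steady mean motion, with its initial angle chosen so that $s(\tau)=0$. Let $g$ be smooth and supported in $[-1,1]$, with $g(0)=1$ and $\int g=0$. For $|t-\tau|\le\sqrt\epsilon$, define

$$
\tilde y_1=\delta\sqrt\epsilon\;g\Big(\frac{t-\tau}{\sqrt\epsilon}\Big),\qquad
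\tilde\psi=-R_s\mathbf e_1\int_{\tau-\sqrt\epsilon}^t\tilde y_1,\qquad
\tilde y_2=\frac{\ell\tilde y_1\sin s-\tilde\psi_1\sin\mu}{\ell\cos s},
$$

and let these signals vanish elsewhere. They satisfy (9).

On their support $|s|\le C\sqrt\epsilon$. Hence $|\tilde\psi|+|\tilde y_2|\le C\delta\epsilon$, and all first derivatives are bounded by $C\delta$. Lemma 1(ii) applies for a small $\delta$ independent of $\epsilon$ and $\tau$.

Assign the faults $0$ and $\tilde y_1$ to the two motions. Their voltages differ by $R_s\tilde y_2\mathbf e_2$ and their currents by $\tilde y_2\mathbf e_2$. For small $\delta$ both differences are at most $\epsilon$, so one data record is compatible with both motors. At time $\tau$ the fault signals differ by $\delta\sqrt\epsilon$, and (21) gives $|\sigma|\ge c\sqrt\epsilon$. Any estimate misses one of the two motors by at least half of the corresponding difference. ∎

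*Remark 4:* Part (i) may seem to conflict with [1, Proposition 2], which asserts FCT when a two-dimensional regressor $\Psi$ is interval exciting. In the notation of the May 2025 version of that paper,

$$
\Psi=\mathcal F[R_s\Phi_1-L_q\omega\Phi_2]+L_dp\mathcal F[\Phi_1],\qquad L_d\dot\Phi_1=-R_s\Phi_1+L_q\omega\Phi_2 .
$$

These equations give $\dot\Psi=-\lambda\Psi$. The regressor thus has a fixed direction, and the excitation hypothesis cannot be met. The linear observer of [1] is unaffected, and part (i) shows that its convergence rate $R_s/L$ is optimal for isotropic motors.

## VI. A Numerical Example

Consider the experimental motor of [4], with $R_s=1.059\ \Omega$, $L_d=7.6$ mH, $L_q=12.9$ mH and $\phi=0.59$ Wb. Let $\mathcal X$ be the disc $|x|\le10$ A, and let $\Lambda=20$ A/rad. Then $\min_{\mathcal X}|m|=0.537$ Wb and $\kappa\approx0.335$, so Assumption 1 holds.

At $x=\operatorname{col}(0,10)$ we find $\omega_c\approx8.5$ rad/s, and the quotient in (5) is about $12.2$ rad/s. On all of $\mathcal X$,

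$$
\omega_c\le \frac{R_sL_0^2|x_q|}{L_d^2m_q}<9.6\ \text{rad/s}.
$$

By (6), the critical speed therefore lies between $12$ and $15$ electrical rad/s. Sensorless reconstruction is possible on the speed interval $[15,300]$ rad/s and impossible on $[12,300]$ rad/s.

For the isotropic motor simulated in [1], $\kappa=\omega^\star=0$. The bounds (13) and (14) then hold on every envelope of the form (3), while FCT is impossible.

## VII. Concluding Remarks

For known parameters, a known faulty phase and an envelope satisfying Assumption 1, an arbitrary ITSCF signal can be reconstructed without a shaft sensor when $\omega_->\omega^\star$. It cannot when $\omega_-<\omega^\star<\omega_+$. Saliency under load makes FCT possible above the critical speed, and in motoring operation it causes the ambiguity below that speed.

The following points remain open:

- the borderline case $\omega_-=\omega^\star$, and the envelopes with $\omega_+\le\omega^\star$ that Proposition 2(ii) does not cover;
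- explicit values of $C$ and $\rho$, which we obtain by compactness, and the optimal noise exponent without delay;
- a recursive observer with the same guarantees, and its evaluation in simulations and experiments.

## Appendix A: List of Acronyms

| Acronym | Meaning |
|---|---|
| FCT | Finite convergence time |
| IPMSM | Interior permanent magnet synchronous motor |
| ITSCF | Inter-turn short-circuit fault |

## Appendix B: Mathematical Derivation of (6) and Lemma 1

*Derivation of (6).* We have

$$
\det[m,Q^{-1}m]=\frac{L_0m_dm_q}{L_dL_q},\qquad |Q^{-1}m|=\frac{\sqrt D}{L_dL_q}.
$$

Thus $\sin\alpha=L_0m_dm_q/(|m|\sqrt D)$, which gives the first identity in (6).

The linear part of $m$ is $L_0$ times an orthogonal matrix, so $|\nabla\gamma|=|L_0|/|m|$. Moreover,

$$
\frac{d\beta}{d\gamma}=\frac{|m|^2\det Q^{-1}}{|Q^{-1}m|^2}=\frac{L_dL_q}{\ell^2}\le\frac{L_{\max}}{L_{\min}} .
$$

Hence $|\nabla\beta|=L_dL_q|L_0||m|/D$, and the rest of (6) follows.

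*Proof of Lemma 1.* The constraints (3) are convex, so the mean motion belongs to $\mathcal E$. Insert $\theta^\pm=\bar\theta\pm\tilde\theta/2$ and $x^\pm=\bar x\pm\tilde x/2$ into (1). This gives

$$
\begin{aligned}
e^{-\mathcal J\bar\theta}\tilde y&=\cos(\tilde\theta/2)\,\tilde x+\sigma\mathcal J\bar x,\\
e^{-\mathcal J\bar\theta}\tilde\psi&=\cos(\tilde\theta/2)\,Q\tilde x+\sigma\mathcal J(Q\bar x+\phi\mathbf e_1).
\end{aligned} \tag{22}
$$

Subtract $Q$ times the first line from the second. Since $(\mathcal JQ-Q\mathcal J)\bar x+\phi\mathbf e_2=m(\bar x)$, we obtain (8).

Equation (8) holds for some real $\sigma$ if and only if

$$
\det[\tilde\psi,e^{\mathcal J\bar\theta}m]=\det[Qe^{-\mathcal J\bar\theta}\tilde y,m].
$$

The right-hand side equals $L_dL_q\det[\tilde y,e^{\mathcal J\bar\theta}Q^{-1}m]$. After division by $|m|$, this condition is (9), which proves (i).

For (ii), use this equivalence to define $\sigma$ through (8), namely

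$$
\sigma:=\frac{m^\top(e^{-\mathcal J\bar\theta}\tilde\psi-Qe^{-\mathcal J\bar\theta}\tilde y)}{|m|^2}.
$$

Set $\tilde\theta:=2\arcsin(\sigma/2)$, and solve the first line of (22) for $\tilde x$. These signals and their derivatives are $O(\delta_0)$. Since the mean motion is strict, the motions $(\bar\theta\pm\tilde\theta/2,\bar x\pm\tilde x/2)$ belong to $\mathcal E$ for small $\delta_0$. By (22) and (8), they have the required differences. ∎

## Appendix C: The Unperturbed Error System

In this appendix and the next, $a$ is any measurable function and $\mu$ any Lipschitz function satisfying (18), with $\alpha=s-\mu$ and $\nu=a\sin\alpha$. Note that $a\ge c_0/B$. Shifting $s$ and $\mu$ by the same multiple of $\pi$ preserves (11) and (18), up to the sign of $w_0$.

Put $P:=z_1\cos\mu+z_2\sin\mu$. Differentiating $N$ and expanding $\sin\mu=\sin(s-\alpha)$, we get

$$
N'=\nu U\cos s-a\cos\alpha\,(N+w_0)+\mu'P+w_1\sin\mu-w_2\cos\mu . \tag{23}
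$$

An *exact solution* is a solution of (11) with $w=0$ and $w_0=0$ in which $z$ and $U$ are bounded. We do not require $U$ to be continuous at the blind points.

**Lemma 2.**

**(i)** Every exact solution on $(-\infty,0]$ has $z\equiv0$.

**(ii)** Under the hypotheses of Proposition 1(iii), every exact solution on $[0,n_\star\pi]$ has $z\equiv0$.

*Proof:* We begin with a fact about a blind point, taken to be $s=0$. Suppose that, on either side of $0$, a Lipschitz function $F$ with $F(0)=0$ satisfies

$$
F'=(\nu\cot s-a\cos\alpha)F+G, \tag{24}
$$

with $G$ bounded. Let $\Phi(s,\xi)$ be the transition function of this scalar equation. Since $\nu\le\bar\nu$, we have $0<\Phi(s,\xi)\le C(s/\xi)^{\bar\nu}$ whenever $|s|\le\pi/2$ and $\xi$ lies strictly between $0$ and $s$. As $\bar\nu<1$, the product $\Phi(s,\xi)F(\xi)$ tends to zero with $\xi$. Therefore

$$
F(s)=\int_0^s\Phi(s,\xi)G(\xi)\,d\xi . \tag{25}
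$$

In an exact solution, $z_2$ is constant, and $N$ is Lipschitz and vanishes at the blind points. We distinguish two cases.

*Case 1: $z_2=0$.* Here $z_1'=-az_1\sin\mu/\sin s$, which is (24) with $G=0$.

If $z_1$ vanishes at a blind point, (25) shows that it vanishes nearby. By uniqueness for linear equations and continuity, it then vanishes up to and including the adjacent blind points. By induction, $z\equiv0$.

Otherwise, $N=z_1\sin\mu$ forces $\alpha=0$ at every blind point. This is excluded in (ii). In (i) it gives $\mu(n\pi)=n\pi$ for all $n\le0$, and $\mu'\ge c_0$ then yields $\sin\mu/\sin s\ge2c_0/\pi$. Hence $|z_1|$ grows exponentially as $s\to-\infty$, contrary to boundedness.

*Case 2: $z_2\ne0$.* We show that this case cannot occur. Scale the solution so that $z_2=1$. Write $z_1=\cot\zeta$ with $\zeta\in(0,\pi)$, and introduce the Prüfer-type angle $\chi:=\mu-\zeta$. Then

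$$
N=\frac{\sin\chi}{\sin\zeta},\qquad P=\frac{\cos\chi}{\sin\zeta},\qquad \zeta'=aU\sin^2\zeta . \tag{26}
$$

We claim that $\chi$ crosses strictly upward each multiple of $\pi$ that it meets. If the meeting point is not blind, $U=N/\sin s$ is continuous and vanishes there, so $\chi'\ge c_0/2$ nearby.

Now consider a blind point $n\pi$, and denote values there by a subscript $n$. We have $\chi_n\in\pi\mathbb Z$, because $N_n=0$. By (23), $N$ satisfies (24) with $G=\mu'P$. So (25) shows that, near $n\pi$, the function $N$ has the strict sign of $(s-n\pi)\cos\chi_n$. Since $\sin\chi=\cos\chi_n\sin(\chi-\chi_n)$, the difference $\chi-\chi_n$ has the sign of $s-n\pi$. This proves the claim. It follows that $\chi$ attains each multiple of $\pi$ at most once.

Since $\alpha_n+\zeta_n=n\pi-\chi_n$ is a multiple of $\pi$ in $(-\pi/2,3\pi/2)$, each blind point is of one of two types:

$$
\begin{aligned}
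\text{type 0:}&\quad \alpha_n<0,\quad \zeta_n=-\alpha_n,\quad \chi_n=n\pi;\\
\text{type 1:}&\quad \alpha_n>0,\quad \zeta_n=\pi-\alpha_n,\quad \chi_n=(n-1)\pi .
\end{aligned}
$$

A point of type 0 cannot be followed by one of type 1, because $\chi$ would attain the same multiple of $\pi$ twice. Thus the type changes at most once.

Between consecutive blind points of the same type, $\chi$ stays in $(\chi_n,\chi_n+\pi)$. Define

$$
Y:=\ln\tan(\zeta/2)=-\operatorname{arsinh}z_1,\qquad\text{so that}\qquad Y'=\frac{\zeta'}{\sin\zeta}=a\,\frac{\sin\chi}{\sin s}.
$$

On such an interval, $Y'$ is positive for type 0 and negative for type 1. Also, $|Y'|\ge a|\sin\chi|$ and $|Y'|\ge|\zeta'|$. Using $\mu'\le Ba$, we find

$$
2=\int_{n\pi}^{(n+1)\pi}|\sin\chi|\,(\mu'-\zeta')\,ds\le(B+1)\,|Y_{n+1}-Y_n| .
$$

Along $j+1$ consecutive blind points of one type, $Y$ therefore changes by at least $2j/(B+1)$.

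In (i) there are infinitely many consecutive blind points of one type, while $Y$ is bounded. This is a contradiction.

In (ii), $\alpha$ has constant sign on $\mathcal X$, so all blind points have the same type. Then $Y_n=\pm\ln\tan(|\alpha_n|/2)$ with a fixed sign, and

$$
\frac{2n_\star}{B+1}\le\ln\frac{\tan(\alpha_+/2)}{\tan(\alpha_-/2)} .
$$

This contradicts (15). ∎

## Appendix D: Uniform Estimates for the Perturbed Error System

In this appendix, a *solution* satisfies (11), (16) and (18) with $h\le1$, and $U$ has Lipschitz constant $K$. All constants depend only on $K$ and the data in (18).

**Lemma 3.** For every solution on a compact interval $I$ of length at least $\pi$,

$$
|U(s)|\le C(\|z\|_I+h)
$$

at each $s\in I$ that is within distance $\pi/2$ of a blind point belonging to $I$.

*Proof:* We may take $h>0$ and let the blind point be $0$. Put $Z:=\|z\|_I+h$. By (23),

$$
N'=\nu U\cos s+G,\qquad |G|\le CZ . \tag{27}
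$$

Choose $h_1\in\{h,-h\}\cap I$. The second equation of (11) and the Lipschitz bound on $U$ give

$$
N(h_1)-N(0)=U(0)\sin h_1+O(h^2).
$$

Integrating (27) instead gives

$$
N(h_1)-N(0)=U(0)\int_0^{h_1}\nu\cos s\,ds+O(Zh).
$$

Subtracting, we obtain $(1-\bar\nu)|U(0)|\sin h\le CZh$. Hence $|U|\le CZ$ and $|N|\le CZh$ on $I\cap[-h,h]$.

For $s\in I\cap[h,\pi/2]$, substitute $U=(N+w_0)/\sin s$ in (27). Since $0\le\cot s\le1/s$ and $|w_0|/s\le h$,

$$
|N|'\le\frac{\bar\nu}{s}|N|+CZ .
$$

Integration yields

$$
|N(s)|\le\Big(\frac sh\Big)^{\bar\nu}|N(h)|+\frac{CZs}{1-\bar\nu}\le CZs .
$$

Thus $|U(s)|\le(|N(s)|+h^2)/\sin s\le CZ$. The function $s\mapsto|N(-s)|$ satisfies the same differential inequality, which settles $I\cap[-\pi/2,-h]$. ∎

The last lemma turns Lemma 2 into uniform bounds. Its proof uses the classical method of limiting equations, see [9].

**Lemma 4.**

**(i)** There are an integer $n\ge1$ and a constant $C$ such that every solution on $[0,2n\pi]$ satisfies

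$$
\|z\|_{[n\pi,2n\pi]}\le\tfrac12\|z\|_{[0,2n\pi]}+Ch .
$$

**(ii)** Under the hypotheses of Proposition 1(iii), there is a constant $C$ such that every solution on $[0,n_\star\pi]$ satisfies $\|z\|_{[0,n_\star\pi]}\le Ch$.

*Proof:* Suppose that (i) fails. Then for every $n$ there is a solution, with its own coefficients and with disturbance level $h_n$, such that

$$
\|z\|_{[n\pi,2n\pi]}>\tfrac12Z_n+nh_n,\qquad Z_n:=\|z\|_{[0,2n\pi]} .
$$

In particular, $Z_n>0$ and $h_n/Z_n\le1/n$. Lemma 3 gives $|U|\le CZ_n$ on $[0,2n\pi]$.

Divide $z$, $U$ and the disturbances by $Z_n$. The rescaled signals satisfy $|z|\le1$ and $|U|\le C$, and the disturbances are at most $1/n$. After a shift by a multiple of $\pi$, they are defined on $[-n\pi,0]$ and satisfy $\|z\|_{[-\pi,0]}\ge\frac12$.

The functions $z$ and $\mu$ are uniformly Lipschitz and locally uniformly bounded. Along a subsequence they converge locally uniformly on $(-\infty,0]$, while $a$ and $\mu'$ converge weak-$*$ on bounded intervals. These limits preserve (18).

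The function $U=(N+w_0)/\sin s$ converges boundedly at every point that is not blind. Hence $aU$ converges weak-$*$ to the product of the limits, and we can pass to the limit in the integral form of (11). The limit is an exact solution on $(-\infty,0]$ with $\|z\|_{[-\pi,0]}\ge\frac12$. This contradicts Lemma 2(i).

If (ii) fails, there are solutions on $[0,n_\star\pi]$ with $\|z\|_{[0,n_\star\pi]}>nh_n$. The same rescaling and passage to the limit, without a shift, give an exact solution with $\|z\|_{[0,n_\star\pi]}=1$. This contradicts Lemma 2(ii). ∎
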